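# Freezing and trapping of the EM algorithm for mixtures of Exponential densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** EM is known to converge globally for a balanced mixture of two Exponential densities with a known and moderate scale ratio. We ask what happens when the ratio is estimated and the *algorithm* carries a component concentrated near zero. Suppose that EM has one component more than the data require, started at rate $n^\sigma$ with $0<\sigma<1$. Population EM brings this rate back like $t^{-1/3}$ in the iteration count $t$. Finite-sample EM has a sharp threshold at $\sigma=1/6$. Above it, the rate freezes forever at order $n^{(6\sigma-1)/5}(\log n)^{-6/5}$, and EM misses the maximum likelihood estimate. We also count the attracting fixed points created by the sample. With $m$ spare rates in $[n^{\sigma_1},n^{\sigma_2}]$ there are asymptotically $(\gamma(\sigma_2-\sigma_1)\log n)^m/m!$ of them, where $\gamma=(1+\sqrt5)/(8\pi)$. For $m=1$, the probability that there are none is $n^{-3(\sigma_2-\sigma_1)/16+o(1)}$. Neither $\gamma$ nor the exponents depend on the true mixture.

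**Keywords:** EM Algorithm · Mixture models · Spurious maxima · Persistence

## 1 Introduction

A common way to analyze the Expectation-Maximization (EM) algorithm [6] is to prove that its population version converges, and then to show that the sample version stays close. Chandak and Dullerud [4] follow this route for the mixture $\frac12\mathrm{Exp}(\beta^*)+\frac12\mathrm{Exp}(\beta^*/\alpha)$ with known scale ratio $\alpha$. They obtain a global contraction for $\alpha$ below about $11.49$, and convergence in $O(\log n)$ iterations. They single out large $\alpha$, where one component piles up at the origin, as the difficult regime.

In applications the ratio is usually estimated, so EM can be in this regime even when the truth is not. This suggests a question. *If EM is started with a very large scale ratio, does it come back?* We show that when the fast component is not needed, the population and the sample give different answers, and we determine exactly where they separate. We then describe the likelihood surface that causes the separation.

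**Mixture models.** Seidel, Mosler and Alker [21] and Seidel and Ševčíková [22] found by simulation that Exponential mixture fits depend on the starting value, and that spurious maxima are tied to the smallest observations. Liu, Pasarica and Shao [17] proved that the likelihood ratio statistic for homogeneity in Gamma mixtures grows like $\log\log n$. The idea of approximating the score by a stationary Gaussian process comes from this testing literature, which concerns the height of the highest maximum. As for the number of maxima, Reeds [20] found its limit law for the Cauchy location likelihood, and [1] constructed samples on which a Gaussian mixture likelihood has arbitrarily many critical points. We know of no earlier asymptotic count for a mixture likelihood on a typical sample.

**EM algorithm.** Global convergence holds for two balanced Gaussians [5, 23] and can fail for three with fixed weights [11]. Superfluous components are known to slow EM down [8]. The closest recent work is by Balanov and Bendory [3]. For univariate Gaussian location mixtures with free weights and enough components, they prove that population EM converges from every start with distinct means. They also construct a finite-sample trap, whose probability vanishes as $n\to\infty$ for a fixed truth. We use their sign-change argument, which is related to [16], in Lemma 17. The traps found here behave in the opposite way: they occur for every finite Exponential mixture, and their number grows with $n$.

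### 1.1 Outline

Section 2 fixes the model and the algorithm. Section 3 states the results, and Section 4 lists what remains open. The proofs are in Appendix A, and the supporting lemmas are in Appendix B.

## 2 Preliminaries & Problem Set-Up

We write $L=\log n$. The constants $C,c>0$ may change from line to line and never depend on $n$ or on the iteration count. "With high probability" means with probability tending to one. We describe Exponential densities by their rates, the reciprocals of their scales.

### 2.1 Finite Mixture Models

For positive weights and rates $G=(w_j,\lambda_j)_{j\le k}$, let $p_G(x)=\sum_jw_j\lambda_je^{-\lambda_jx}$ for $x\geq0$. Let $P_n$ be the empirical law of $X_1,\dots,X_n$. The log-likelihood and Lindsay's gradient function [15] are
$$\ell(G)=\sum_{i=1}^n\log p_G(X_i)-n\sum_jw_j,\qquad D(\lambda;G)=\int\frac{\lambda e^{-\lambda x}}{p_G(x)}\,dP_n(x)-1 .$$
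The last term of $\ell$ lets us treat the weights as unconstrained. They sum to one at every critical point.

### 2.2 The EM Algorithm

With responsibilities $r_j(x)=w_j\lambda_je^{-\lambda_jx}/p_G(x)$, one EM step is
$$w_j^+=\int r_j\,dP_n,\qquad \frac{w_j^+}{\lambda_j^+}=\int x\,r_j\,dP_n. \tag{1}$$
Population EM uses the true law $P$ in place of $P_n$. We write $M$ for the population EM map.

A *trap* is a fixed point of (1), with positive weights, to which EM converges from every point of some neighborhood. Traps are counted up to relabeling of the components.

## 3 Main Results

**Assumption 1 (DGP).** *The observations are i.i.d. with density $p^*=p_{\theta^*}$, where $\theta^*=(w_j^*,\lambda_j^*)_{j\le K}$ has positive weights summing to one and $0<\lambda_1^*<\dots<\lambda_K^*$.*

The model of [4] is the case $K=2$ with equal weights and rates $1/\beta^*$ and $\alpha/\beta^*$. Here every $\alpha>1$ is allowed. We first record some standard facts.

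**Proposition 2.** *The step (1) can be written as*
$$\frac{w_j^+}{w_j}=1+D(\lambda_j;G),\qquad \frac{\lambda_j}{\lambda_j^+}=1-\frac{\lambda_jD'(\lambda_j;G)}{1+D(\lambda_j;G)}. \tag{2}$$
*Its fixed points are the critical points of $\ell$. Its traps are the isolated critical points that are local maxima.*

To study trajectories, we run EM with $K$ *main* components $\theta_t$ and one *spare* component of weight $\varepsilon_t$ and rate $\kappa_t$. All parameters are updated.

**Assumption 3 (Initialization).** *The values $\theta_0$ and $\varepsilon_0>0$ are fixed, and $K$-component population EM started at $\theta_0$ converges to $\theta^*$.*

This holds for every $\theta_0$ if $K=1$, and for all $\theta_0$ near $\theta^*$ in general. Put $\bar\kappa=\kappa_0/\log\kappa_0$.

### 3.1 Population EM Convergence Analysis

**Theorem 4 (Return of the spare component).** *Under Assumptions 1 and 3, there is a constant $C$ such that, for every $\kappa_0\ge C$, population EM satisfies*
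$$C^{-1}\bar\kappa\,t^{-1/3}\le\kappa_t\le C\bar\kappa\,t^{-1/3}\qquad\text{for }1\le t\le(\bar\kappa/C)^3 .$$

Thus the spare rate returns to a bounded range, however large it was initially. Moreover, every population fixed point has all its rates in $[\lambda_1^*,\lambda_K^*]$ (Lemma 17).

### 3.2 Finite-Sample Convergence Analysis

Finite-sample EM follows the same law up to a definite time, and then stops.

**Theorem 5 (Freezing).** *Suppose Assumptions 1 and 3 hold and $\kappa_0=n^\sigma$ with $0<\sigma<1$. Let $T_n=(n/\bar\kappa)^{3/5}$.*

*(a) If $\sigma>1/6$, then*
$$\sup_{t\ge1}\left|\log\frac{\kappa_t}{\bar\kappa\,\min(t,T_n)^{-1/3}}\right|=O_P(1).$$
*In particular, $\kappa_t$ has exact order $n^{(6\sigma-1)/5}(\log n)^{-6/5}$ for all $t\ge T_n$.*

*(b) If $\sigma\le1/6$, the same bound holds over $1\le t\le n^{3\sigma'}$ for every $\sigma'\in(0,\sigma)$. In particular, with high probability $\kappa_t$ falls below any fixed positive power of $n$.*

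The exponents can be read off as follows. After $t$ steps, the spare component raises the fitted density near zero by a relative amount of order $1/t$. About $n/\kappa_t$ observations lie on its scale, so the relative sampling noise there is $(\kappa_t/n)^{1/2}$. The two quantities meet at $t\asymp T_n$.

**Corollary 6.** *In case (a), the iterates $G_t$ satisfy $\sup_t\ell(G_t)\le\ell(\theta^*)+O_P(1)$. The maximum of $\ell$ over $(K+1)$-component mixtures is at least $\ell(\theta^*)+(1-o_P(1))\log\log n$. Hence, with high probability, EM does not approach the maximum likelihood.*

A component that the data need behaves very differently. The next result covers a two-component fit to the model of [4], with the ratio and weights estimated.

**Proposition 7.** *Suppose Assumption 1 holds with $K\ge2$. Run EM with two components, with fixed initial weights, one fixed initial rate, and the other equal to $\kappa_0=n^\sigma$, where $0<\sigma<1$. With high probability, $\kappa_t\le C$ for some $t\le C\log n$.*

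### 3.3 Finite-Sample Landscape Analysis

Fix $0<\sigma_1<\sigma_2<1$. Let $N_n(m)$ be the number of traps of $(K+m)$-component EM whose $m$ largest rates lie in $[n^{\sigma_1},n^{\sigma_2}]$. Nothing is assumed about their weights or their other rates.

**Theorem 8 (Number of traps).** *Under Assumption 1, for every fixed $m\ge1$,*
$$\frac{N_n(m)}{(\log n)^m}\ \xrightarrow{\ P\ }\ \frac{\gamma^m(\sigma_2-\sigma_1)^m}{m!},\qquad \gamma=\frac{1+\sqrt5}{8\pi}.$$

Each further spare component therefore contributes another logarithmic factor. With logarithmically many, the count reaches a power of $n$.

**Theorem 9 (Polynomially many traps).** *Under Assumption 1, there is $c>0$ such that, with high probability, $N_n(m)\ge\binom{\lfloor c\log n\rfloor}{m}$ for all $1\le m\le c\log n$. In particular, $\max_mN_n(m)\ge n^{c/2}$.*

Finally, we determine how exceptional a sample with few traps is.

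**Theorem 10 (Probability of few traps).** *Under Assumption 1, for every fixed integer $j\ge0$,*
$$\mathbb P\big(N_n(1)\le j\big)=n^{-\frac3{16}(\sigma_2-\sigma_1)+o(1)} .$$

If there are two traps, EM cannot converge to the same fit from almost every start. Letting $\sigma_1\to0$ and $\sigma_2\to1$, we see that $(K+1)$-component EM is globally convergent in this sense with probability at most $n^{-3/16+o(1)}$. The value $3/16$ comes from the theory of random polynomials without real roots [7, 9, 19], where the same Gaussian process appears.

## 4 Conclusion & Future Work

For Exponential mixtures with a spare component, the population analysis predicts the first $T_n$ iterations of EM, after which sampling noise near the origin holds the component in place. The traps are accurate in their main parameters (Lemma 18). What they get wrong is the fitted scale ratio and the value of the maximized likelihood. Several questions remain open.

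- **The total count.** Theorem 8 gives at least $(\gamma^m/m!-o_P(1))(\log n)^m$ traps in total. We have not proved a matching upper bound, which would require control of spare rates outside every window $[n^{\sigma_1},n^{\sigma_2}]$.
- **The final weight.** Theorem 5 confines the spare rate, but does not say how often its weight tends to zero.
- **Moderate samples.** The results are asymptotic, and no simulations were run. Since $\gamma\approx0.129$, the number of traps grows slowly.

## Appendix A: Proofs of main results

The following notation is used in both appendices. Let $p_0=p^*(0)$. For a spare component $(\varepsilon,\kappa)$, define its log-rate, noise level, height and amplitude by
$$s=\log\kappa,\qquad h=h(s)=\sqrt{\frac{e^s}{2np_0}},\qquad b=\frac{\varepsilon\kappa}{p_0},\qquad a=\frac b{2h}=nh\varepsilon .$$
For the main components, let $\Delta=\|\theta-\theta^*\|$, in the norm of Lemma 13, and $v=\sqrt n(\theta-\theta^*)$.

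Let $Z$ be the centered stationary Gaussian process with covariance $R(s)=\operatorname{sech}(s/2)$. For a small fixed $\delta>0$, put
$$\mathcal S=\{s\in\mathbb C:\ \delta L\le\operatorname{Re}s\le(1-\delta)L,\ |\operatorname{Im}s|\le1\}.$$
We always take $\delta$ so small that the log-rates under study lie in $[2\delta L-1,(1-2\delta)L]$. Cauchy's formula then extends estimates for holomorphic functions on $\mathcal S$ to their derivatives.

Finite-sample arguments take place for large $n$ on the event $\Omega_n$ of Lemma 12, which has probability $1-O(1/n)$. For population EM, set $h=0$ and omit all error terms involving $n$.

### Proof of Proposition 2

Formula (2) follows from (1) by differentiating $D$. Since $\partial_{w_j}\ell=nD(\lambda_j;G)$ and $\partial_{\lambda_j}\ell=nw_jD'(\lambda_j;G)$, fixed points and critical points coincide.

The EM map is continuous. It strictly increases $\ell$ away from fixed points, because the M-step has a unique maximizer. A trap is therefore an isolated fixed point and a local maximum. Conversely, near an isolated critical point that is a local maximum, $-\ell$ is a strict Lyapunov function. ∎

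### Proof of Theorems 4 and 5

We proceed in four steps. The first three apply to both theorems.

**1. Initial iterations.** By Lemma 14, for each fixed $t\ge1$ the triple $(\theta_t,b_t,\kappa_t/\bar\kappa)$ converges as $\kappa_0\to\infty$. The last limit is positive and finite. The first two limits satisfy
$$\tilde\theta_t=M^t(\theta_0),\qquad \tilde b_1=2,\qquad \tilde b_{t+1}=\Phi\big(\tilde b_t\,p_0/p_{\tilde\theta_t}(0)\big).$$
Assumption 3 and Lemma 13 show that $\tilde\theta_t\to\theta^*$ geometrically. Since $\Phi(z)\le\min\{2,\log(1+z)\}$, we get $\tilde b_t\to0$. Since $\Phi(z)\sim z$ at zero, we also get $\tilde b_{t+1}/\tilde b_t\to1$.

Hence, for any small $\bar b>0$, there is a fixed $t_0$ such that $b_{t_0}\le\bar b$ and $\Delta_{t_0}\le b_{t_0}^2$ for all large $\kappa_0$.

**2. Recursion.** Put $\mathcal E=b^2+b\kappa^{-1/2}+n^{-\delta/3}h$. Suppose that $b\le\bar b$, that $\Delta\le\mathcal E$, and that $\kappa$ exceeds a large constant $\kappa_{\min}$. In the sample case, suppose also that $s\in[2\delta L-1,(1-2\delta)L]$. Lemma 15 gives
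$$\begin{aligned}s^+-s&=h\big(Z'+\tfrac12Z\big)(s)-\tfrac14b+O(\mathcal E),\\ \log(b^+/b)&=h\big(Z'+\tfrac32Z\big)(s)-\tfrac34b+O(\mathcal E).\end{aligned} \tag{3}$$
Thus $\mathcal E^+/\mathcal E=1+O(\bar b)+o(1)$. Lemma 13 gives
$$\Delta^+\le\rho\mathcal E+Cb/\kappa+L^Cn^{-1/2}\le\big(\rho+C\kappa_{\min}^{-1/2}+o(1)\big)\mathcal E .$$
For small $\bar b$ and large $\kappa_{\min}$, this is at most $\mathcal E^+$. So (3) holds from time $t_0$ for as long as $b$ and $\kappa$ stay in the stated ranges.

**3. Drift.** Let $s^*=\frac65\log\bar\kappa-\frac15L$, so that $e^{s^*}=\bar\kappa T_n^{-1/3}$. Let $\omega=\omega_n\to\infty$ be any sequence with $\omega\le\log\log L$. By stationarity and Gaussian tail bounds, with high probability
$$|Z(s)|+|Z'(s)|\le s-s^*\qquad\text{for all }s\ge s^*+\omega .$$
Let $t_1$ be the first time after $t_0$ at which $s_t<\max\{s^*+\omega,2\delta L\}$. In the population case, use the level $\log\kappa_{\min}$ instead.

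Define $J=\log b-3(s-\log\bar\kappa)$. Step 1 gives $J_{t_0}=O(1)$. We show by induction that $|J_t-J_{t_0}|\le1$ for $t_0\le t\le t_1$. While this holds, in the sample case
$$h/b\asymp e^{-5(s-s^*)/2}. \tag{4}$$
Put $\zeta=b+e^{-s/2}+e^{-2(s-s^*)}$, omitting the last term in the population case. Before time $t_1$, (3) becomes
$$s^+-s=-\tfrac14b\,(1+O(\zeta)),\qquad \log(b^+/b)=-\tfrac34b\,(1+O(\zeta)).$$
Both $s$ and $b$ decrease, and $|J^+-J|\le C\zeta|s^+-s|$. Also $b|s^+-s|\le C(b-b^+)$. Summing, the total change in $J$ is at most $C(\bar b+\kappa_{\min}^{-1/2})+o(1)<1$. This closes the induction.

The second relation also gives $1/b^+-1/b\in[\frac12,1]$, so $b_t\asymp1/t$. Therefore
$$s_t=\log\bar\kappa-\tfrac13\log t+O(1)\qquad(1\le t\le t_1). \tag{5}$$
This proves Theorem 4. Taking $\delta<(\sigma-\sigma')/3$, it also proves Theorem 5(b).

**4. Confinement.** Let $\sigma>1/6$ and $2\delta<(6\sigma-1)/5$. At time $t_1$ we have $s=s^*+\omega-o(1)$, and (4) gives $\log a=\frac52\omega+O(1)$. Put $Y_1=Z+\frac25Z'$ and $Y_2=Z+2Z'$. While $a\le L$, (3) reads
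$$\log(a^+/a)=\tfrac54h\,\big(Y_1(s)-a+o(1)\big),\qquad s^+-s=\tfrac12h\,\big(Y_2(s)-a+o(1)\big). \tag{6}$$
The variances of $Y_1$ and $Y_2$ are $26/25$ and $2$. The gap between them produces a barrier.

Let $B=\sqrt{2\log\omega}$ and $U=[s^*-33\omega,s^*+3\omega]$. By Lemma 11(a), with high probability:

- $|Y_1|\le1.1B$ and $|Y_2|\le1.5B$ on $U$;
- $Y_2(s_-)\ge1.4B$ for some $s_-\in[s^*-32\omega,s^*-31\omega]$;
- $Y_2(s_+)\le-1.4B$ for some $s_+\in[s^*+\omega,s^*+2\omega]$.

The steps in (6) have size $O(n^{-c})$, while $|Y_2'|\le CL$. Since $a>0$, every step taken within one step length of $s_+$ is negative. So $s_t$ never crosses $s_+$.

While $a\ge1.2B$ and $s\in U$, (6) gives $\log(a^+/a)\le-ha/10$ and $s^+-s\ge-1.2ha$. Hence $s^+-s\ge12\log(a^+/a)$. It follows that $a$ drops below $1.2B$ before $s$ reaches $s^*-30\omega$.

From then on $a\le1.3B$ while $s\in U$, because $a$ decreases whenever it exceeds $1.2B$. Every step taken within one step length of $s_-$ is therefore positive. Thus $s_t\in[s_-,s_+]$ for all $t\ge t_1$.

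Together with (5), this bounds the supremum in Theorem 5(a) by $C\omega$ with high probability. Since $\omega$ may diverge arbitrarily slowly, the supremum is $O_P(1)$. ∎

### Proof of Corollary 6

For $t\ge t_1$ we have $\varepsilon_t=a_t/(nh(s_t))\le n^{-1/2}$. Lemma 13 then gives $\limsup_t|v_t|\le L^C$. By Lemma 16 and the monotonicity of $\ell(G_t)$,
$$\sup_t\ell(G_t)-\ell(\theta^*)\le\tfrac12\xi_n^\top I^{-1}\xi_n+\tfrac12\sup_UZ^2+o(1).$$
This is at most $\omega$ with high probability, which proves the first claim.

For the second, take $v=0$, let $s$ maximize $Z$ on $[L/3,2L/3]$, and take $a=Z(s)$. By Lemmas 16 and 11(a), the gain is $\frac12Z(s)^2+o(1)=(1+o_P(1))\log L$. ∎

### Proof of Proposition 7

For one main component, $M$ is the constant map $\theta^\circ=(1,1/\mathbb EX)$. By the Cauchy–Schwarz inequality, $q=p_0/p_{\theta^\circ}(0)=p_0\mathbb EX>1$. The function $\Phi$ is positive, continuous and at most $2$, and $\Phi(z)\sim z$ at zero. So for small $b_->0$, the map $b\mapsto\Phi(qb)$ sends $[b_-,3]$ into its interior.

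By Lemma 14(a), after one step $\theta$ is near $\theta^\circ$ and $b\in[b_-,3]$. By Lemma 14(b) and compactness, both properties persist while $\kappa\ge C$, and each such step has $\kappa^+\le(1-c)\kappa$. ∎

### Proof of Theorem 8

**1. Reduction.** With high probability, $\sup_{\mathcal S}|Z|\le B:=\log L$. By Lemma 18, every counted trap then has $|v|\le L^C$ and $0<a_i\le CB$. Its rates are distinct, since it is an isolated fixed point.

By Lemma 16, $\ell$ is strongly concave in $v$. The equation $\nabla_v\ell=0$ thus defines a smooth function $v(a,s)$ with derivative $O(n^{-c})$. For the resulting $G$, let $V_n(y)=D(e^y;G)/h(y)$. This is the derivative of $\ell$ with respect to the amplitude of one more component, placed at log-rate $y$ with amplitude zero. Lemma 16 gives
$$V_n(y)=V(y)+O(n^{-c}),\qquad V(y)=Z(y)-\sum_ia_iR(y-s_i). \tag{7}$$
The estimate also holds after finitely many derivatives in $y$ and one in $(a,s)$. The fixed-point equations say that $V_n(s_i)=V_n'(s_i)=0$ for all $i$.

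**2. A bound for each box.** Fix integers $j_1,\dots,j_m$ in $[\sigma_1L-1,\sigma_2L]$. Let $Q=[0,CB]^m\times\prod_i[j_i,j_i+1]$, and let $Q'$ be its $1$-neighborhood. We handle nearby rates by divided differences, as in [2], and then use a volume argument in the style of the quantitative Bulinskaya lemma of [18].

Form clusters of indices by joining $i$ and $i'$ when $|j_i-j_{i'}|\le3$. In each cluster, list every node $s_i$ twice and take the successive divided differences of $V$. This defines a smooth map $\mathcal V:Q'\to\mathbb R^{2m}$ with $\|\mathcal V\|_{C^2}\le CB$. Define $\mathcal V_n$ from $V_n$ in the same way. Every trap in $Q$ is a zero of $\mathcal V_n$, and $\|\mathcal V_n-\mathcal V\|_{C^1}=O(n^{-c})$.

The Gaussian vector $\mathcal V(a,s)$ has a density bounded uniformly over all boxes and all points. To see this, take any sequence of configurations. Along a subsequence, each difference $s_i-s_{i'}$ converges or diverges to infinity. Groups of nodes at diverging distances become uncorrelated. Within a group, the limiting divided differences are linearly independent combinations of derivatives of $Z$. The limiting covariance is therefore nonsingular by Lemma 11(a).

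It follows that $W_Q=\operatorname{vol}\{x\in Q':|\mathcal V(x)|\le CB\eta^2\}$ satisfies
$$\mathbb EW_Q\le CB^{3m}\eta^{4m}.$$
Take $\eta=L^{-m-1}$. Suppose that at some $x\in Q$ we have $|\mathcal V(x)|\le\eta^2$ and the Jacobian of $\mathcal V$ has a singular value at most $\eta$. By Taylor's formula, the set defining $W_Q$ then contains a cylinder of length $\eta$ and radius $\eta^2$, so $W_Q\ge c\eta^{4m-1}$. By Markov's inequality, this occurs in some box with probability at most $CL^mB^{3m}\eta\to0$.

Otherwise, $\mathcal V_n$ is injective on a ball of radius $c\eta/B$ around each of its zeros in $Q$. The balls of radius $\eta^2$ around these zeros are then disjoint, and they lie in the set defining $W_Q$. So $Q$ contains at most $C\eta^{-4m}W_Q$ traps, and this bound has mean at most $CB^{3m}$.

Let $d=(\log L)^2$. Summing over boxes, the number of traps with two spare log-rates within distance $d$ is $O_P(L^{m-1}dB^{3m})=o_P(L^m)$.

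**3. Separated rates.** With high probability,
$$|Z|+|Z'|\ge L^{-2}\quad\text{and}\quad|Z'|+|Z''|\ge L^{-2}\qquad\text{on }[\sigma_1L-1,\sigma_2L+1]. \tag{8}$$
Indeed, a violation gives an interval of length $L^{-2}$ on which the sum in question is at most $CBL^{-2}$. The set of such points has expected length $O(B^2L^{-3})$.

If the $s_i$ are at least $d/2$ apart, the interaction terms in (7) are smaller than any power of $1/L$. The fixed-point equations become
$$Z(s_i)-a_i=0,\qquad Z'(s_i)=0,$$
up to errors $O(L^{-20})$ in $C^1$. By (8), at any solution with positive amplitudes, each $s_i$ is within $O(L^{-18})$ of a critical point $\tau_i$ of $Z$ with $Z(\tau_i)>0$. Conversely, for each separated set of such points $\tau_i$, the inverse function theorem gives exactly one solution within distance $L^{-3}$ of $(Z(\tau_i),\tau_i)_{i\le m}$.

At this solution, the Hessian of $\ell$ in the variables $(v,a,s)$ equals, up to $O(L^{-10})$, the block diagonal matrix with blocks $-I$, $-1$ and $Z(\tau_i)Z''(\tau_i)$. The last entries have modulus at least $L^{-4}$. So the solution is a trap exactly when every $\tau_i$ is a local maximum.

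**4. Counting.** By Lemma 11(b), the number $\mathcal N$ of positive local maxima of $Z$ in $[\sigma_1L,\sigma_2L]$ is $(\gamma(\sigma_2-\sigma_1)+o_P(1))L$. Applying the same lemma to a fine partition shows that subintervals of length $4d$ contain $o_P(L)$ of them, uniformly. Thus only $o_P(L^m)$ of the $m$-subsets have two points within distance $2d$, or a point near an endpoint. We conclude that $N_n(m)=\binom{\mathcal N}{m}+o_P(L^m)$. ∎

### Proof of Theorem 9

Let $H_0(a,y)=aR(y)-a^2/2$. For small $r>0$, its Hessian is negative definite on the square $[1-r,1+r]\times[-r,r]$, and its gradient points strictly inward on each side.

Place sites $\tau_j$ in $[\sigma_1L+1,\sigma_2L-1]$ with a large constant spacing $d$. Call a site good if $\|Z(\tau_j+\cdot)-R\|_{C^2[-1,1]}\le\eta$, where $\eta$ is a small constant. This event has positive probability because $R$ lies in the Cameron–Martin space of $Z$. By mixing and the ergodic theorem, with high probability there are at least $cL$ good sites.

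Choose any $m$ good sites. Restrict each $(a_i,s_i-\tau_i)$ to the square, and restrict $v$ to the ball of radius $L^A$ with $A$ large. By Lemma 16, $\ell-\ell(\theta^*)$ is a perturbation of
$$v^\top\xi_n-\tfrac12v^\top Iv+\sum_iH_0(a_i,s_i-\tau_i).$$
Each first derivative of the perturbation, and each absolute row sum of its Hessian, is at most $C(\eta+e^{-d/2})+o(1)$. This bound is uniform in $m$ and in the chosen sites.

For small $\eta$ and large $d$, the Hessian of $\ell$ is therefore negative definite on this domain, and its gradient points inward on the boundary. The maximizer is a trap. Different sets of sites give different traps. ∎

### Proof of Theorem 10

Let $\mathcal I=[\sigma_1L,\sigma_2L]$ and $\eta=1/L$. The probability of $\Omega_n^c$ is negligible on the scale of the claim.

By Lemma 16, for each $s\in\mathcal I$ the function $\ell$ is strongly concave in $(v,a)$ on a real ball of radius $L^A$, where $a$ may have either sign. For large $A$ its maximizer is interior and analytic in $s$, with amplitude $a(s)=Z(s)+O(n^{-c})$.

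**1. Lower bound.** By Lemma 18, every counted trap is such a maximizer with $a(s)>0$. So there are none if $Z\le-\eta$ on $\mathcal I$. Lemma 11(c) gives the lower bound.

**2. Upper bound.** Let $\Gamma(s)$ be the maximum of $\ell$ over $(v,a)$ minus its maximum subject to $a=0$. The latter does not depend on $s$. The function $\Gamma$ is analytic and nonnegative, and it vanishes exactly where $a(s)=0$.

Suppose that $Z$ passes from below $-\eta$ to above $\eta$ and back. In between lies an interval inside which $a>0$, with $a=0$ at both ends. There $\Gamma$ has an interior maximum, which is an isolated critical point by analyticity. This gives a trap.

So if $N_n(1)\le j$, then $\mathcal I$ splits into at most $2j+3$ intervals, on each of which $Z\le\eta$ or $-Z\le\eta$. Delete the unit lattice intervals that contain the cut points. This leaves $O(L^{2j+2})$ possible patterns of intervals and signs.

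Slepian's inequality [14] states that raising the covariances of a centered Gaussian process, with variances fixed, raises its probability of staying below a level. Since $R>0$, each pattern is at most as likely as the same pattern with $Z\le\eta$ throughout. By the same inequality, requiring $Z\le\eta$ on the deleted intervals as well costs at most a constant factor. Hence
$$\mathbb P(N_n(1)\le j)\le CL^{2j+2}\,\mathbb P\big(\sup\nolimits_{\mathcal I}Z\le\eta\big)+O(1/n).$$
Lemma 11(c) completes the proof. ∎

## Appendix B: Additional technical results

We begin with the limiting process.

**Lemma 11.** *(a) The process $Z$ is mixing. Any finite set of distinct variables $Z^{(k)}(s)$ has nonsingular covariance. For fixed $\beta$ and either sign,*
$$\max_{[0,T]}\pm(Z+\beta Z')\big/\sqrt{2\log T}\ \xrightarrow{\ P\ }\ \sqrt{1+\beta^2/4}.$$

*(b) The number of positive local maxima of $Z$ in $[0,T]$ is $(\gamma+o_P(1))T$.*

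*(c) If $\eta=O(1/T)$, of either sign, then $\mathbb P(\sup_{[0,T]}Z\le\eta)=e^{-(3/16+o(1))T}$.*

*Proof.* The spectral density of $Z$ is $\operatorname{sech}(\pi x)>0$. Expanding $R$ gives $\operatorname{Var}Z'=1/4$ and $\operatorname{Var}Z''=5/16$. Part (a) consists of standard properties of smooth stationary Gaussian processes with a spectral density and exponentially decaying covariance [14].

For (b), Rice's formula gives the intensity $\frac1\pi(\operatorname{Var}Z''/\operatorname{Var}Z')^{1/2}=\sqrt5/(2\pi)$ for critical points. By symmetry, half of them have $Z>0$. Positive excursions have intensity $\frac1{2\pi}(\operatorname{Var}Z')^{1/2}=1/(4\pi)$, and each contains one more maximum than it has minima. Positive maxima thus have intensity $\frac12\big(\frac{\sqrt5}{4\pi}+\frac1{4\pi}\big)=\gamma$. Now apply the ergodic theorem.

For (c), let $f(x)=\sum_{k\ge0}g_kx^k$ have independent standard normal coefficients. FitzGerald, Tribe and Zaboronski [9, Section 3.1] prove that $f$ has no zero in $[-1+2\epsilon,1-2\epsilon]$ with probability $(C+o(1))\epsilon^{3/8}$ as $\epsilon\to0$. Under $x=\tanh(s/2)$, the process $\sqrt{1-x^2}f(x)$ has the law of $Z$, and the interval has length $2\log(1/\epsilon)+o(1)$. This proves the case $\eta=0$.

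For large $T$, the function $g=R*\mathbf 1_{[0,T]}$ is at least $1$ on $[0,T]$, and its squared Cameron–Martin norm is at most $2\pi T$. The Cameron–Martin formula [10] and Hölder's inequality give
$$\mathbb P(Z-|\eta|g\in E)\le\mathbb P(Z\in E)^{1-1/r}e^{\pi r\eta^2T}$$
for every event $E$ and $r>1$. Take $r=\sqrt T$, and let $E$ be the event of staying below $0$ or below $-|\eta|$. This gives the result for both signs. ∎

Next we couple the sample to $Z$. Let $F_n$ and $F$ be the distribution functions of $P_n$ and $P$.

**Lemma 12.** *The sample can be coupled with a copy of $Z$, holomorphic on $|\operatorname{Im}s|<\pi/2$, so that the following hold on an event $\Omega_n$ of probability $1-O(1/n)$.*

*(a) $\max_iX_i\le CL$, and $|F_n(x)-F(x)|\le CL\big(\sqrt{\min(x,1)/n}+1/n\big)$ for all $x\geq0$.*

*(b) On $\mathcal S$, $|Z|\le CL$ and $D(e^s;\theta^*)=h(s)\big(Z(s)+O(n^{-\delta/3})\big)$.*

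*(c) If $|g'(x)|\le C(1+x)^Ce^{x/L}$, then $|\int g\,d(P_n-P)|\le L^{C'}n^{-1/2}$.*

*(d) For $1\le\kappa\le n$ and $y\ge0$, $|\kappa F_n(y/\kappa)-p_0y|\le C(1+y)^2\big(1/\kappa+L\sqrt{\kappa/n}\big)$.*

*Proof.* By the Komlós–Major–Tusnády theorem [13], there is a Brownian motion $W$ such that, with probability $1-O(1/n)$,
$$\sup_x\big|\sqrt n(F_n-F)(x)-W(F(x))+F(x)W(1)\big|\le CLn^{-1/2}.$$
With the same probability, $\max_iX_i\le2L/\lambda_1^*$ and
$$|W(y)-W(y')|\le L(1+y+y')(|y-y'|+1/n)^{1/2}\qquad\text{for all }y,y'\ge0 .$$
The last bound follows from Gaussian tails and a union bound over the grid $\mathbb N/n$. These three events define $\Omega_n$, and they imply (a). Part (c) follows from (a) by integration by parts. Part (d) follows from (a) and $|F(x)-p_0x|\le Cx^2$.

For (b), put $\kappa=e^s$ and
$$Z(s)=\sqrt{2\kappa/p_0}\int_0^\infty W(p_0x)\,\kappa e^{-\kappa x}\,dx .$$
Its covariance is $2\sqrt{\kappa\kappa'}/(\kappa+\kappa')=R(s-s')$, and the bound on $W$ gives $|Z|\le CL$ on $\mathcal S$. With $f_\kappa=e^{-\kappa x}/p^*$,
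$$D(\kappa;\theta^*)/h=-\sqrt{2p_0\kappa}\int\sqrt n(F_n-F)\,f_\kappa'\,dx .$$
Here $-f_\kappa'=\kappa e^{-\kappa x}/p_0+O(e^{-|\kappa|x/3})$, and $\sqrt n(F_n-F)=W(p_0x)+O\big(L(1+x)(x+n^{-1/2})\big)$. The resulting error is $O\big(L|\kappa|^{-1/2}+L\sqrt{|\kappa|/n}\big)=O(n^{-\delta/3})$. ∎

The next three lemmas describe a single EM step.

**Lemma 13 (Main components).** *There are a norm and $\rho<1$ such that $\|M(\theta)-\theta^*\|\le\rho\|\theta-\theta^*\|$ near $\theta^*$. Moreover, let $\theta$ range over a compact set of positive parameters, with any fixed number of components. If $S=\sum_i\varepsilon_i^+(1+1/\kappa_i^+)$ is small, then*
$$\|\theta^+-M(\theta)\|\le CS+L^Cn^{-1/2}.$$

*Proof.* Let $\dot p=\nabla_\theta p_\theta|_{\theta^*}$ and $I=\int\dot p\dot p^\top/p^*$. The matrix $I$ is positive definite because the coordinates of $\dot p$ are linearly independent. The Jacobian of $M$ at $\theta^*$ is $\mathrm{Id}-I_c^{-1}I$, where $I_c\succeq I$ is the complete-data information [6]. It is a strict contraction in the norm defined by $I_c$.

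Adding spare components multiplies each main responsibility by one minus the total spare responsibility. This changes each integral in (1) by at most $S$. Without spare components, Lemma 12(c) compares those integrals with their population values. ∎

**Lemma 14 (Scaling limit).** *Consider one spare component. Let $\kappa\to\infty$, and let $\theta\to\theta_\infty$, a vector with positive entries. In the sample case, assume $\kappa\le n^{1-\delta}$.*

*(a) If $\varepsilon$ is fixed, then $b^+\to2$ and $\kappa^+\log\kappa/\kappa\to2$.*

*(b) If $b\to b_\infty\in(0,\infty)$, put $z=b_\infty p_0/p_{\theta_\infty}(0)$ and $A_j=\int_0^\infty y^j\frac z{z+e^y}dy$. Then*
$$\kappa^+/\kappa\to A_0/A_1<1,\qquad b^+\to\Phi(z):=A_0^2/A_1 .$$

*In both cases $\theta^+\to M(\theta_\infty)$. Also $\Phi(z)\le\min\{2,\log(1+z)\}$, and $\Phi(z)\sim z$ as $z\to0$.*

*Proof.* In case (a), the spare responsibility at $x=y\log\kappa/\kappa$ tends to $\mathbf 1\{y<1\}$, locally uniformly for $y\ne1$. In case (b), at $x=y/\kappa$ it tends to $z/(z+e^y)$. In both cases it is at most $Ce^{-y/2}$. By Lemma 12(d), the correspondingly rescaled empirical measures converge to $p_0\,dy$ and have polynomial growth. The limits now follow from (1) and Lemma 13.

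We have $A_0=\log(1+z)$. Also $A_1>A_0$, because $z/(z+e^y)$ is $e^{-y}$ times a strictly increasing function. A function with values in $[0,1]$ and integral $A_0$ has first moment at least $A_0^2/2$, so $\Phi\le2$. Finally, $A_0\sim A_1\sim z$ as $z\to0$. ∎

**Lemma 15 (Small height).** *Consider one spare component, with $b$ and $\Delta$ small and $\kappa$ large. In the sample case, assume $s\in[2\delta L-1,(1-2\delta)L]$. Up to errors $O(b^2+b/\kappa+\Delta+n^{-\delta/3}h)$, both $D(\kappa;G)$ and $\log(\varepsilon^+/\varepsilon)$ equal $hZ(s)-b/2$, and $s^+-s$ equals $h(Z'+Z/2)(s)-b/4$.*

*Proof.* Since $p_\theta/p^*=e^{O(\Delta(1+x))}$ and $p_0/p^*=e^{O(x)}$,
$$p^*/p_G=1-be^{-\kappa x}+O\big((b^2+bx+\Delta)e^{Cx}\big).$$
Integrate this against $\kappa f_\kappa\,dP_n$ and against $\kappa(1-\kappa x)f_\kappa\,dP_n$. Use Lemma 12(d), together with $\int_0^\infty e^{-2y}dy=\frac12$ and $\int_0^\infty(1-y)e^{-2y}dy=\frac14$. Up to errors $O(b^2+b/\kappa+\Delta+Lbh)$, we obtain
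$$D(\kappa;G)=D(\kappa;\theta^*)-b/2,\qquad \kappa D'(\kappa;G)=\kappa D'(\kappa;\theta^*)-b/4 .$$
Now apply Lemma 12(b), noting that $h'=h/2$, and take logarithms in (2). The extra errors are absorbed because $Lbh\le b^2+L^2h^2$ and $L^2h\le n^{-\delta/3}$. ∎

The landscape results rest on the following expansion.

**Lemma 16 (Likelihood expansion).** *Fix $A$. Uniformly over $m\le L$, complex $v$ and $a_i$ of modulus at most $L^A$, and $s_i\in\mathcal S$,*
$$\ell(G)-\ell(\theta^*)=v^\top\xi_n-\tfrac12v^\top Iv+\sum_ia_iZ(s_i)-\tfrac12\sum_{i,j}a_ia_jR(s_i-s_j)+O(n^{-c}).$$
*The error is holomorphic. The vector $\xi_n=\sqrt n\int(\dot p/p^*)\,d(P_n-P)$ is $O_P(1)$, and $|\xi_n|\le L^C$ on $\Omega_n$.*

*Proof.* Let $u=p_G/p^*-1$. On $[0,CL]$ we have $|u|\le n^{-c}$. So $\ell$ is holomorphic, and
$$\ell(G)-\ell(\theta^*)=n\int u\,d(P_n-P)-\frac n2\int u^2\,dP_n+O\Big(n^{1-c}\int|u|^2\,dP_n\Big).$$
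With $\psi_s=\sqrt{2p_0\kappa}\,f_\kappa$, we have
$$\sqrt n\,u=v^\top\dot p/p^*+\sum_ia_i\psi_{s_i}+g,\qquad |g|+|g'|\le L^Cn^{-1/2}(1+x)^Ce^{x/L}.$$
By Lemma 12(b) and (c), the linear term is $v^\top\xi_n+\sum_ia_iZ(s_i)+O(n^{-c})$.

For the quadratic term, direct integration gives $\int\psi_s\psi_{s'}dP=R(s-s')+O(n^{-\delta})$ and $\int\psi_s(\dot p/p^*)\,dP=O(n^{-\delta/2})$. By Lemma 12(a) and integration by parts, replacing $P$ by $P_n$ changes these integrals, and the entries of $I$, by $O(L^Cn^{-\delta/2})$. The same estimates give $n\int|u|^2dP_n\le L^C$. The number of terms and their coefficients are bounded by powers of $L$, so the expansion follows.

The bounds on $\xi_n$ follow from its bounded variance and Lemma 12(c). ∎

It remains to show that every relevant fixed point lies in the range of Lemma 16. The first step is the argument of [3, Proposition 3.1], with one additional observation at $x=0$.

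**Lemma 17.** *Let $G$ be a population fixed point with positive weights and $p_G\ne p^*$. Then all its rates lie in $(\lambda_1^*,\lambda_K^*)$, and $p_G(0)\ne p_0$.*

*Proof.* Let $G$ have $k$ distinct rates $\lambda_j$. By (2), the function $(p^*-p_G)/p_G$ is orthogonal on $(0,\infty)$ to the $2k$ functions $e^{-\lambda_jx}$ and $xe^{-\lambda_jx}$. These form an extended complete Chebyshev system [12]. So $p^*-p_G$ changes sign at least $2k$ times in $(0,\infty)$. Otherwise some combination of these functions would have exactly its sign pattern, contradicting orthogonality.

By Descartes' rule [12], an exponential sum has no more real zeros than its ordered coefficients have sign changes. At most $k$ coefficients of $p^*-p_G$ are negative, so there are at most $2k$ sign changes. Equality must therefore hold. This forces each rate of $G$ to lie between two true rates, and it leaves no room for a further zero at $x=0$. ∎

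**Lemma 18 (Localization).** *Fix $m$. For large $n$, on $\Omega_n$, every $(K+m)$-component fixed point with positive weights whose $m$ largest rates lie in $[n^{\sigma_1},n^{\sigma_2}]$ satisfies*
$$\Delta\le L^Cn^{-1/2},\qquad a_i\le C\big(1+|Z(s_i)|\big).$$
*Here $\theta$ consists of the $K$ components of smallest rate, in increasing order.*

*Proof.* Take any sequence of samples in $\Omega_n$, with $n\to\infty$, and of such fixed points $G$. Pass to a subsequence along which all weights converge and all rates converge in $[0,\infty]$.

By (1) and Markov's inequality, each component satisfies $w\le\lambda\int x\,dP_n\le C\lambda$ and $w\le2F_n(2/\lambda)$. The rate of the heaviest component thus stays in a compact subset of $(0,\infty)$. Hence $p_G(x)\ge ce^{-Cx}$.

Consider any component $(w,\lambda)$ with $\lambda\to\infty$. The functions $y\mapsto1/p_G(y/\lambda)$ are increasing and at most $Ce^{y/2}$. By Helly's theorem, they converge along a further subsequence to a nondecreasing function $q$. By Lemma 12(d), the equations $D(\lambda;G)=D'(\lambda;G)=0$ become
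$$p_0\int_0^\infty e^{-y}q(y)\,dy=1,\qquad\int_0^\infty(y-1)e^{-y}q(y)\,dy=0 .$$
The second equation forces the monotone function $q$ to be constant, and the first gives $q=1/p_0$. Since $p_G(1/\lambda)-p_G(2/\lambda)\ge w\lambda(e^{-1}-e^{-2})$, we conclude that $w\lambda\to0$.

It follows that $p_G$ converges uniformly to a mixture density $p_{G_\infty}$ with at most $K$ components and $p_{G_\infty}(0)=p_0$. Responsibilities are bounded, $P_n\to P$ weakly, and $\int x\,dP_n\to\int x\,dP$. So (1) passes to the limit, and $G_\infty$ is a population fixed point. Lemma 17 gives $p_{G_\infty}=p^*$. Thus $\Delta\to0$ and $\max_ib_i\to0$, uniformly over the fixed points considered.

Deleting all spare components except the $i$th can only increase $D$. Hence Lemma 15 gives
$$0=D(\kappa_i;G)\le h(s_i)\big(Z(s_i)+1\big)-b_i/4+C\Delta . \tag{9}$$
In particular, $\varepsilon_i=p_0b_i/\kappa_i\le n^{-1/2}+Cn^{-\sigma_1}\Delta$. Lemma 13 now gives $\Delta\le(\rho+o(1))\Delta+L^Cn^{-1/2}$, which is the first claim. Then $\Delta=o(h(s_i))$, and (9) gives the second. ∎
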